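# Limit Theorems for Kaplan–Meier U-statistics of Every Degree and Uniform in Bandwidth Consistency of Their Conditional Versions

Claude

*Autonomous unpublished manuscript*

**Abstract**

*A U-statistic estimates the mean of a kernel $\varphi$ of $m$ independent observations. Under right censoring, each observation receives its Kaplan–Meier weight. The strong law for the resulting statistic under a first moment is due to Stute and Wang for $m=1$ and to Bose and Sen for $m=2$. We prove it for every $m$. The data are i.i.d., the censoring time $C$ is independent of the lifetime $Y$ and of the covariate, and the target is restricted to observable lifetimes. The distributions are otherwise arbitrary. The proof rests on a rule that extracts an exact uncensored sample from the censored one. With $\pi(y)=\mathbb P(C\ge y)$, we then show that the condition*

$$\mathbb E\Big[\,|\varphi|^p\,\pi\big(\max_{j\le m}Y_j\big)^{1-p}\Big]<\infty$$

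*gives the Marcinkiewicz–Zygmund law for $1<p<2$, and the central limit theorem and the law of the iterated logarithm for $p=2$. Finally, we consider censored conditional U-statistics with shrinking spherical windows that contain many more than $\log n$ points. They are strongly consistent in $L_1$, uniformly in the bandwidth and the number of neighbours, for every design and every integrable kernel.*

**Keywords:** U-statistics, random censorship, strong law, law of the iterated logarithm, conditional U-statistics, nearest neighbours.

## 1 Introduction

The use of U-statistics rests on two theorems of Hoeffding (1948, 1961): an integrable kernel gives a strong law, and a square integrable kernel gives a central limit theorem. Both hold in every degree and for every distribution. Stute (1991) introduced conditional U-statistics, and Dony and Mason (2008) proved their consistency uniformly in the bandwidth.

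Bouzebda, El-hadjali and Ferfache (2023) extended this theory to right censored responses, with bounds involving the intrinsic dimension of the design. They weight each observation by the inverse of an estimated probability of escaping censoring. Their conditions (A.1)–(A.2) require the kernel to be bounded and to vanish beyond a time strictly inside the observable range. This keeps the weights bounded, but excludes the variance and the usual rank kernels unless they are truncated. The obstacle is present before any smoothing is done, because Hoeffding's theorems have been extended to censored data only in part.

In degree one, Stute and Wang (1993a) proved the strong law by a reverse supermartingale argument, and Stute (1993) added covariates. Central limit theorems are due to Stute (1995) and Akritas (2000). Stute and Wang (1993b) treated several independent samples. In degree two, Bose and Sen (1999) proved the strong law, and Bose and Sen (2002) and Fernández and Rivera (2020) obtained limit distributions. Höft (2018) studied a semiparametric variant. For general degree, Gijbels and Veraverbeke (1991) gave almost sure representations under restrictive assumptions, and Datta, Bandyopadhyay and Satten (2010) studied asymptotic normality. To our knowledge, the strong law for an integrable kernel has remained open in every degree $m\ge3$.

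The main purpose of this paper is to prove that law, together with the Marcinkiewicz–Zygmund law, the central limit theorem and the law of the iterated logarithm. We allow ties and covariates, and we do not truncate the time axis. The moment conditions reduce to the classical ones in the absence of censoring. For $p>1$ they contain one inverse censoring probability, whatever the degree.

The proofs use two devices. The first is a selection rule that produces $m$ independent uncensored observations without knowledge of either distribution. It bounds the Kaplan–Meier U-statistic by a reverse martingale. The second is a deterministic bound on the effect of deleting one observation, which controls the fluctuations.

Section 2 states the main results. Section 3 treats conditional U-statistics and gives examples. Section 4 concerns data-driven bandwidths and discrimination, and Section 5 contains concluding remarks. The proofs are in Section 6, and the results we quote are in the Appendix.

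## 2 Main Results

The following assumption is in force throughout.

**Assumption 1.** *The triples $(X_i,Y_i,C_i)$, $i\ge1$, are independent copies of $(X,Y,C)\in\mathbb R^d\times\mathbb R\times(-\infty,\infty]$, and $C$ is independent of $V=(X,Y)$.*

We observe $X_i$, $Z_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1\{Y_i\le C_i\}$. Order the first $n$ observations by time, placing uncensored ones first within ties. Let $R_i$ be the number at risk at observation $i$, that is, the number that do not precede it. The Kaplan–Meier weights are

$$W_i=\frac{\delta_i}{n}\prod_{l:\ \delta_l=0,\ R_l>R_i}\frac{R_l}{R_l-1}.\tag{2.1}$$

Their sum is at most one, and they do not depend on how the remaining ties are broken. Let $I(m,n)$ be the set of $m$-tuples of distinct indices in $\{1,\dots,n\}$. For a measurable real kernel $\varphi$, put

$$S_n(\varphi)=\sum_{\mathbf i\in I(m,n)}W_{\mathbf i}\,\varphi(V_{\mathbf i}),\qquad W_{\mathbf i}=W_{i_1}\cdots W_{i_m},\quad V_{\mathbf i}=(V_{i_1},\dots,V_{i_m}).$$

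Write $\pi(y)=\mathbb P(C\ge y)$ and $\pi_*=\pi(\max_jy_j)$. A lifetime with $\pi(y)=0$ is never observed. **We therefore set every kernel equal to zero where $\pi_*=0$.** Almost surely this leaves $S_n$ unchanged, and it is no restriction if $\pi(Y)>0$ a.s. Define

$$\theta(\varphi)=\mathbb E\varphi(V_1,\dots,V_m),\qquad M_p(\varphi)=\theta\big(|\varphi|^p\,\pi_*^{1-p}\big).$$

**Theorem 2.1.** *Let $m\ge1$. If $\theta(|\varphi|)<\infty$, then*

$$S_n(\varphi)\to\theta(\varphi)\quad\text{almost surely and in }L_1,$$

*and, for every $x>0$,*

$$\mathbb P\Big(\sup_nS_n(|\varphi|)>x\Big)\le\theta(|\varphi|)/x.\tag{2.2}$$

*If $\varphi\ge0$ and $\theta(\varphi)=\infty$, then $S_n(\varphi)\to\infty$ almost surely.*

We now describe the construction behind this theorem. Break the remaining ties by independent uniform labels, regarded as part of the observations.

**Selection rule.** Go through the first $n$ observations in order of time, with a counter $a$ that starts at $m$. Select an uncensored observation if its index is one of the $a$ smallest indices at risk at that moment. After each selection, decrease $a$ by one.

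In other words, we follow $m$ subjects, and replace each censored one by another subject still at risk.

If the rule selects $m$ observations from the first $n$, it selects the same ones from every longer initial segment. Indeed, when the counter equals $a$, the $a$ observations yet to be selected are at risk and have smaller indices than any newcomer. Let $\nu$ be the first $n$ for which $m$ observations are selected. For symmetric $\varphi$, let $\xi(\varphi)$ be the value of $\varphi$ at these observations, with $\xi(\varphi)=0$ if $\nu=\infty$. Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ observations.

**Theorem 2.2.** *For every symmetric kernel $\varphi\ge0$,*

$$\mathbb E\,\xi(\varphi)=\theta(\varphi)\qquad\text{and}\qquad S_n(\varphi)\le\mathbb E\big(\xi(\varphi)\mid\mathcal E_n\big)\quad\text{a.s.}\tag{2.3}$$

*In particular, if $\pi(Y)>0$ a.s., then $\nu<\infty$ a.s., and the selected pairs, listed in random order, are independent copies of $(X,Y)$.*

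Having the strong law in every degree also gives uniform laws, with no entropy condition. Suppose that $q=\mathbb P(\pi(Y)>0)>0$, and let $P_0$ be the law of $V$ given $\pi(Y)>0$. Write $U_k\varphi$ for the ordinary U-statistic of $k$ observations.

**Corollary 2.3.** *Let $\mathscr F$ be a countable class of kernels of degree $m$, with an envelope $\bar\varphi$ such that $\theta(\bar\varphi)<\infty$. Suppose that $\mathbb E\sup_{\varphi\in\mathscr F}|U_k\varphi-P_0^m\varphi|\to0$ for uncensored samples from $P_0$. Then*

$$\sup_{\varphi\in\mathscr F}|S_n(\varphi)-\theta(\varphi)|\to0\quad\text{a.s.}$$

The hypothesis holds, for instance, for VC-subgraph classes with integrable envelope (Arcones and Giné, 1993). We turn to rates.

**Theorem 2.4.** *There is a constant $c_m$, depending only on $m$, such that, whenever $M_2(\varphi)<\infty$ and $N\ge m$,*

$$\mathbb E\sup_{n\ge N}\big(S_n(\varphi)-\theta(\varphi)\big)^2\le\frac{c_m\,M_2(\varphi)}{N}.\tag{2.4}$$

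To state the limit laws, put

$$g(v)=\sum_{j=1}^m\mathbb E\big(\varphi(V_1,\dots,V_m)\mid V_j=v\big),\qquad\Gamma(s)=\mathbb E\big[g(V)\mathbb 1\{Y>s\}\big],$$

$$\sigma^2(\varphi)=\mathbb E\frac{g(V)^2}{\pi(Y)}-m^2\theta(\varphi)^2-\int\frac{\Gamma(s)^2}{\mathbb P(Z>s)\,\pi(s)}\,\mathbb P(C\in ds),\tag{2.5}$$

with the convention $0/0=0$.

**Theorem 2.5.** *Let $m\ge1$.*

*(i) If $1<p<2$ and $M_p(\varphi)<\infty$, then $n^{1-1/p}\big(S_n(\varphi)-\theta(\varphi)\big)\to0$ a.s.*

*(ii) If $M_2(\varphi)<\infty$, then $0\le\sigma^2(\varphi)<\infty$, and $\sqrt n\,\big(S_n(\varphi)-\theta(\varphi)\big)$ converges in law to $\mathcal N(0,\sigma^2(\varphi))$.*

*(iii) If $M_2(\varphi)<\infty$, then, for either sign,*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{n}{2\log\log n}}\,\big(S_n(\varphi)-\theta(\varphi)\big)=\sigma(\varphi)\quad\text{a.s.}$$

**Remark 2.6.** If $\pi$ were known, one would use the ordinary U-statistic with kernel $\varphi\prod_j\delta_j/\pi(Y_j)$. The $p$th absolute moment of that kernel contains $m$ factors $\pi(Y_j)^{1-p}$, whereas $M_p$ contains one. This last factor cannot be dropped from (2.4): if $m=1$ and $\mathbb E(\varphi\mid Y)=0$, then $\sigma^2=M_2$. For $m=1$, the condition $M_2<\infty$ is that of Akritas (2000). For $m=2$, conditions of this kind appear in Fernández and Rivera (2020). We claim no novelty for the central limit theorem in these two degrees.

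**Remark 2.7.** The statistic of Datta et al. (2010) is $S_n(\varphi)$ times the factor $n^m(n-m)!/n!=1+O(1/n)$, so it obeys the same limit theorems. The statistic of Bose and Sen is $S_n(\varphi)/S_n(1)$. If $q>0$ and $\theta(|\varphi|)<\infty$, it converges a.s. to $P_0^m\varphi$.

**Remark 2.8.** For $m=1$, averaging the selection rule over permutations gives the redistribution to the right of Efron (1967), and (2.3) gives the bias inequality of Mauro (1985). Without censoring, the bound in (2.3) is the reverse martingale of Berk (1966).

## 3 Extension to the Conditional Case

Let $\mu$ be the law of $X$. For $\mathbf t=(t_1,\dots,t_m)$, we estimate

$$r(\varphi,\mathbf t)=\mathbb E\big(\varphi(V_1,\dots,V_m)\mid X_1=t_1,\dots,X_m=t_m\big).$$

Let $h_k(t)$ be the distance from $t$ to its $k$th nearest neighbour among $X_1,\dots,X_n$. For $h\ge0$ and $k\ge m$, let $B_{h,k}(t)$ be the closed ball with centre $t$ and radius $h\vee h_k(t)$. Define

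$$\widehat r_n(\varphi,\mathbf t;h,k)=\frac{\sum_{\mathbf i\in I(m,n)}n^mW_{\mathbf i}\,\varphi(V_{\mathbf i})\prod_j\mathbb 1\{X_{i_j}\in B_{h,k}(t_j)\}}{\sum_{\mathbf i\in I(m,n)}\prod_j\mathbb 1\{X_{i_j}\in B_{h,k}(t_j)\}}.\tag{3.1}$$

For $h=0$ this is the nearest neighbour estimator. Write $\widehat r_n(\varphi,\mathbf t;h)$ for the version with balls $B(t_j,h)$ of fixed radius. In the absence of ties, the latter is the estimator (3.10) of Bouzebda et al. (2023) with the uniform kernel.

**Theorem 3.1.** *Let $\theta(|\varphi|)<\infty$ and $b_n\to0$. Let $k_n'\le k_n''$ be integers with $k_n'/\log n\to\infty$ and $k_n''/n\to0$. Then, for every $\mu$,*

$$\sup_{0\le h\le b_n}\ \max_{k_n'\le k\le k_n''}\int\big|\widehat r_n(\varphi,\mathbf t;h,k)-r(\varphi,\mathbf t)\big|\,\mu^m(d\mathbf t)\to0\quad\text{a.s.}$$

For fixed radii, the admissible range of bandwidths is governed by an intrinsic dimension $D$.

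**Corollary 3.2.** *Let $\theta(|\varphi|)<\infty$. Suppose that, for some $c_0,D>0$, we have $\mu(B(t,h))\ge c_0h^D$ for all $t$ in the support of $\mu$ and all $0<h\le1$. If $a_n\le b_n\to0$ and $na_n^D/\log n\to\infty$, then*

$$\sup_{a_n\le h\le b_n}\int\big|\widehat r_n(\varphi,\mathbf t;h)-r(\varphi,\mathbf t)\big|\,\mu^m(d\mathbf t)\to0\quad\text{a.s.}$$

**Remark 3.3.** For complete data, the closest earlier results are the strong universal consistency theorem of Devroye, Györfi, Krzyżak and Lugosi (1994), for $m=1$, and the universal consistency theorems of Stute (1994). Kohler, Máthé and Pintér (2002) treat censored data with $m=1$ and bounded lifetimes. Bouzebda et al. (2023) leave nearest neighbour estimators for future work. Theorem 3.1 establishes their consistency in integrated error. Unlike the results of that paper, it gives no rate and no bound in the supremum norm.

### 3.1. Examples of U-statistics

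**Example 3.4.** Let $Y$ have a continuous distribution function $F$, and let $\pi=(1-F)^\kappa$. Consider any bounded kernel, such as the degree three kernel $\mathbb 1\{y_1>y_2+y_3\}$ of Hollander and Proschan (1972), or Hoeffding's degree five measure of dependence. Then $M_p<\infty$ whenever $\kappa(p-1)<1$. Thus (ii) and (iii) hold for $\kappa<1$, that is, when the probability of censoring is below one half. For $\kappa\ge1$, the error is $o(n^{-\gamma})$ a.s. for every $\gamma<1/(1+\kappa)$.

**Example 3.5.** For exponential lifetimes, the kernel $|y_1+y_2-y_3|^{-1/2}$ is integrable, although no truncation of the time axis makes it bounded. Theorem 2.1 applies under every censoring distribution.

**Example 3.6.** Let $Y$ and $C$ be exponential with rates $1$ and $\kappa<1$. Let $m\ge2$ and $\varphi=\exp(a\min_jy_j)$. Then $M_2<\infty$ exactly when $2a+\kappa<m$. The kernel with known weights in Remark 2.6 is square integrable only when $2a+m\kappa<m$.

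## 4 The Bandwidth Selection Criterion

Theorem 3.1 is uniform in $(h,k)$. Hence every data-driven choice $(\widehat h_n,\widehat k_n)$ in the stated range is strongly consistent in $L_1(\mu^m)$. This includes any cross-validation criterion minimized over that range, computed on the same sample. The choice must be global, that is, independent of $\mathbf t$.

### 4.1. Discrimination

Suppose that $\pi(Y)>0$ a.s. and that $\varphi$ takes finitely many values. Predict the value $j$ that maximizes $\widehat r_n(\mathbb 1\{\varphi=j\},\mathbf t;\widehat h_n,\widehat k_n)$. The conditional error probability of this rule exceeds the Bayes risk by at most the sum over $j$ of the $L_1(\mu^m)$ errors of these estimators. It therefore converges to the Bayes risk almost surely.

## 5 Concluding Remarks and Future Works

Four classical limit theorems for U-statistics hold under independent right censoring, in every degree and on the whole observable range. We have shown that the moment condition is necessary only for the strong law with nonnegative kernels. When $\sigma=0$, we have not identified the limit at the next order. Censoring that depends on the covariate calls for other weights and is not covered here.

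## 6 Mathematical Developments

The letter $c\ge1$ denotes a constant that may change from line to line. It depends only on $m$, except that it may depend on $p$ in the proof of Theorem 2.5(i) and on $d$ in Section 6.8.

### 6.1. Removal of Ties

Let $F_0,G_0$ be the distribution functions of $Y,C$, with jumps $\Delta F_0,\Delta G_0$. Let $U,U'$ be independent uniform labels, and put

$$T=\tfrac12\{F_0(Y-)+U\Delta F_0(Y)+G_0(Y-)\},\qquad C'=\tfrac12\{F_0(C)+G_0(C-)+U'\Delta G_0(C)\}.$$

This is the randomized probability transform of $(F_0+G_0)/2$, with lifetimes placed first within each atom. The equal mixture of the laws of $T$ and $C'$ is uniform on $[0,1]$, so both laws are continuous.

Almost surely, the transformation preserves all strict inequalities among the $Y_i$ and $C_j$, and $T_i<C_j'$ exactly when $Y_i\le C_j$. Hence the $\delta_i$ and $W_i$ are unchanged, and $\mathbb P(C'>T\mid X,Y,T)=\pi(Y)$. The integral in (2.5) is also unchanged, because

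$$\int_0^1\{\mathbb P(C>s)+u\,\Delta G_0(s)\}^{-2}\,du=\frac1{\mathbb P(C>s)\,\pi(s)}.$$

From now on we write $C$ for $C'$, and put $V=(X,Y,T)$, $Z=T\wedge C$ and $O=(V,C)$. Kernels may depend on $T$. Let $\bar F$, $\bar G=1-G$ and $\bar H=\bar F\bar G$ be the continuous survival functions of $T$, $C$ and $Z$. Then $\pi_*=\bar G(\max_jT_j)$.

Call a kernel *interior* if it is bounded and, for some $\tau$ with $\bar H(\tau)>0$, vanishes unless all $T_j\le\tau$. The kernels

$$\varphi_k=\varphi\,\mathbb 1\big\{|\varphi|\le k,\ \min_j\bar H(T_j)\ge1/k\big\}\tag{6.1}$$

are interior. They converge to $\varphi$ almost everywhere, since $\bar F(T)>0$ a.s. Thus $M_p(\varphi-\varphi_k)\to0$ whenever $M_p(\varphi)<\infty$.

### 6.2. Interior Kernels

This case is classical.

**Lemma 6.1.** *If $\varphi$ is interior, there is a bounded centred function $\psi$ with $\mathbb E\psi(O)^2=\sigma^2(\varphi)$ such that*

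$$S_n(\varphi)-\theta(\varphi)=\frac1n\sum_{i=1}^n\psi(O_i)+o(n^{-1/2})\quad\text{a.s.}$$

*Proof.* We have $nW_i=\delta_i/(1-\widehat G_n(Z_i))$, where $\widehat G_n$ is the Kaplan–Meier estimator of $G$. Let $\eta$ be as in Theorem 7.1. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality show that $n^{-1}\sum_l\eta(O_l,z)=O(\sqrt{\log n/n})$ a.s., uniformly in $z\le\tau$. By Theorem 7.1, uniformly in the same range,

$$\frac{\bar G(z)}{1-\widehat G_n(z)}=1+\frac1n\sum_{l=1}^n\eta(O_l,z)+o(n^{-1/2})\quad\text{a.s.}\tag{6.2}$$

Insert this in $S_n$. Terms with a repeated index contribute $O(1/n)$. Up to $o(n^{-1/2})$, we obtain the ordinary U-statistic of degree $m+1$ with the bounded kernel

$$\varphi(V_1,\dots,V_m)\prod_{j=1}^m\frac{\delta_j}{\bar G(Z_j)}\ \Big\{1+\sum_{j=1}^m\eta(O_{m+1},Z_j)\Big\}.$$

Since $\mathbb E\eta(O,z)=0$, its mean is $\theta(\varphi)$. Theorem 7.2 gives the expansion, with

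$$\psi(O)=\Big\{\frac{\delta g(V)}{\bar G(Z)}-m\theta(\varphi)\Big\}+\Big\{\frac{(1-\delta)\Gamma(Z)}{\bar H(Z)}-\int_0^Z\frac{\Gamma\,dG}{\bar H\bar G}\Big\}.$$

The second bracket is the integral of $\Gamma/\bar H$ against the censoring martingale. Its variance is $J=\int\Gamma^2\,dG/(\bar H\bar G)$. Its covariance with the first bracket is

$$-\mathbb E\Big[g(V)\int_0^T\frac{\Gamma\,dG}{\bar H\bar G}\Big]=-J.$$

This gives (2.5). $\square$

### 6.3. Proof of Theorem 2.2

Given $\mathcal E_n$, the indices $1,\dots,n$ are assigned to the $n$ observations uniformly at random. For an observation $l$, let $\rho_l\in\{1,\dots,R_l\}$ be the rank of its index among the indices at risk at $Z_l$. Assignments correspond bijectively to vectors $(\rho_l)$. Hence the $\rho_l$ are conditionally independent and uniform.

Fix a set $A$ of $m$ uncensored observations, and put $a_l=\#\{i\in A:Z_i>Z_l\}$. By induction on time, the rule selects exactly $A$ if and only if

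$$\rho_l\le a_l+1\ \text{ for } l\in A,\qquad\rho_l>a_l\ \text{ for every uncensored } l\notin A.$$

This event has conditional probability

$$p_A=\prod_{l\in A}\frac{a_l+1}{R_l}\prod_{l\notin A,\ \delta_l=1}\Big(1-\frac{a_l}{R_l}\Big).$$

If all observations were declared uncensored, the rule would select the indices $1,\dots,m$. So the same expression, with the second product taken over all $l\notin A$, equals $\binom nm^{-1}$. Since $a_l<R_l$, we may divide and obtain

$$p_A=\binom nm^{-1}\prod_{\delta_l=0}\Big(1-\frac{a_l}{R_l}\Big)^{-1}.\tag{6.3}$$

By (2.1), the coefficient of $\varphi(V_A)$ in $S_n(\varphi)$ is

$$m!\prod_{i\in A}W_i=\frac{m!}{n^m}\prod_{\delta_l=0,\ a_l>0}\Big(1-\frac1{R_l}\Big)^{-a_l}.\tag{6.4}$$

Now $\binom nm\le n^m/m!$ and $(1-1/R)^a\ge1-a/R$. Hence (6.4) is at most (6.3), and

$$S_n(\varphi)\le\widetilde S_n(\varphi):=\sum_Ap_A\,\varphi(V_A)=\mathbb E\big(\xi(\varphi)\mathbb 1\{\nu\le n\}\mid\mathcal E_n\big).$$

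This proves the inequality in (2.3).

To compute $\mathbb E\xi(\varphi)$, first let $\varphi$ be interior. Almost surely, for large $n$, all the $R_l$ with $Z_l\le\tau$ exceed $n\bar H(\tau)/2$. The ratio of (6.3) to (6.4) is then $1+O(1/n)$, uniformly over the sets $A$ that contribute. By Lemma 6.1, $\widetilde S_n(\varphi)\to\theta(\varphi)$ a.s. Since $\widetilde S_n(\varphi)\le\|\varphi\|_\infty$, bounded convergence gives

$$\mathbb E\xi(\varphi)=\lim_n\mathbb E\widetilde S_n(\varphi)=\theta(\varphi).$$

For general $\varphi\ge0$, we have $\xi(\varphi_k)\uparrow\xi(\varphi)$ a.s., because $\bar H(Z_i)>0$ a.s. for every $i$. Monotone convergence completes the proof of (2.3). The last assertion follows by applying the identity to symmetrized indicators. $\square$

### 6.4. Proofs of Theorem 2.1 and Corollary 2.3

Neither $S_n$ nor $\theta$ changes when a kernel is symmetrized. So, for every integrable $\chi\ge0$, Theorem 2.2 bounds $S_n(\chi)$ by a reverse martingale with mean $\theta(\chi)$. Doob's inequality gives (2.2). The reverse martingale theorem and the Hewitt–Savage law give $\limsup_nS_n(\chi)\le\theta(\chi)$ a.s.

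Take $\chi=|\varphi-\varphi_k|$ and apply Lemma 6.1 to $\varphi_k$. We get

$$\limsup_n|S_n(\varphi)-\theta(\varphi)|\le2\,\theta(|\varphi-\varphi_k|)\quad\text{a.s.},$$

and the right side tends to zero. Domination by a reverse martingale also gives uniform integrability, hence convergence in $L_1$. If $\varphi\ge0$, then $\liminf_nS_n(\varphi)\ge\theta(\varphi_k)$ for every $k$, which settles the infinite case. This proves Theorem 2.1.

For the corollary, apply Theorem 2.1 to the kernel $1$ in degrees one and two. It gives $\sum_iW_i\to q$ and $\sum_{i\ne j}W_iW_j\to q^2$, so $\max_iW_i\to0$.

Fix $k>m$, and regard $U_k\varphi$ as a kernel of degree $k$. In $S_n(U_k\varphi)$, sum first over the $k-m$ indices on which $\varphi$ does not depend. That sum is $(\sum_iW_i)^{k-m}+O(k^2\max_iW_i)$. Therefore

$$\sup_{\mathscr F}\big|S_n(U_k\varphi)-q^{k-m}S_n(\varphi)\big|\le o(1)\,S_n(\bar\varphi)\to0.$$

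Let $\Psi_k=\sup_{\mathscr F}|U_k\varphi-P_0^m\varphi|$, another kernel of degree $k$. By Theorem 2.1 in that degree, $S_n(1)\to q^k$ and

$$\sup_{\mathscr F}\big|S_n(U_k\varphi)-S_n(1)\,P_0^m\varphi\big|\le S_n(\Psi_k)\to q^kP_0^k\Psi_k.$$

Since $\theta(\varphi)=q^mP_0^m\varphi$, it follows that $\limsup_n\sup_{\mathscr F}|S_n(\varphi)-\theta(\varphi)|\le q^mP_0^k\Psi_k$. Let $k\to\infty$. $\square$

### 6.5. Two Lemmas on the Weights

Put

$$L_n(z)=\#\{i\le n:Z_i\ge z\},\qquad Q_n(z)=\bar G(z)\prod_{l\le n:\ Z_l<z,\ \delta_l=0}\Big(1+\frac1{R_l}\Big),\qquad Q_n^*=\sup_zQ_n(z).$$

Since $\prod_{R\ge2}R^2/(R^2-1)=2$, formula (2.1) gives

$$n\bar G(Z_i)W_i\le2Q_n(Z_i),\qquad n\bar G(z)\sum_{Z_i\ge z}W_i\le2L_n(z)Q_n(z).\tag{6.5}$$

For the second bound, the weights of the last $L_n(z)$ observations are their Kaplan–Meier weights within that subsample, multiplied by $n^{-1}L_n(z)\prod_{Z_l<z,\,\delta_l=0}R_l/(R_l-1)$.

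The first lemma is of a familiar type; compare Giné and Guillou (1999).

**Lemma 6.2.** *Let $1\le K\le N$, and choose $z_K$ with $\bar H(z_K)=K/N$. With probability at least $1-ce^{-K/c}$, for all $N\le n\le2N$,*

$$K/2\le L_n(z_K)\le3K,\qquad\sup_{z\le z_K}Q_n(z)\le c.\tag{6.6}$$

*Moreover, $\sup_{n\ge0}\mathbb E(Q_n^*)^{m+1}\le c$.*

*Proof.* Let $L_n^0(z)$ count the censored observations with $Z_i\ge z$, and let $\bar H^0(z)=\mathbb P(Z\ge z,\delta=0)$. Put $\omega=(K/(N\bar H))^{1/4}$, which is at most one on $[0,z_K]$. Consider the event

$$|L_n-n\bar H|\vee|L_n^0-n\bar H^0|\le\tfrac12N\bar H\omega\quad\text{on }[0,z_K],\text{ for all }n\le2N.\tag{6.7}$$

Let $x=2^jK$, $j\ge0$. On the interval where $x\le N\bar H\le2x$, the right side is at least $t=\frac12K^{1/4}x^{3/4}$. Choose a grid of at most $c2^{j/4}$ points, between which $2N\bar H$, and hence $2N\bar H^0$, changes by at most $t/2$. By monotonicity it suffices that the deviations be at most $t/2$ on the grid.

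Each count has variance at most $4x$. So Theorem 7.3 bounds the failure probability on this interval by $c2^{j/4}\exp(-2^{j/2}K/c)$. Summing over $j$, we see that (6.7) fails with probability at most $ce^{-K/c}$.

Assume (6.7) and let $N\le n\le2N$. The bounds on $L_n(z_K)$ follow at once. Also $n/L_n\le f:=(1+\omega)/\bar H$ on $[0,z_K]$. Thus, for $z\le z_K$,

$$\log\frac{Q_n(z)}{\bar G(z)}\le-\frac1n\int_{[0,z)}f\,dL_n^0.$$

We use the substitution $u=\bar H$, together with $\int_{K/N}^1(K/(Nu))^{1/4}\,du/u\le4$ and $|df/du|\le3/u^2$. By integration by parts and (6.7), replacing $L_n^0/n$ by $\bar H^0$ changes the last integral by at most

$$2\sup(f\bar H\omega)+\int\bar H\omega\,df\le c.$$

Finally, $-d\bar H^0=\bar F\,dG\le-d\bar H$, so $-\int_0^zf\,d\bar H^0\le-\log\bar G(z)+4$. This proves (6.6).

For $z>z_K$, we have

$$Q_n(z)\le Q_n(z_K)\prod_{R=1}^{L_n(z_K)}(1+1/R)=Q_n(z_K)\,(L_n(z_K)+1).$$

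Taking $N=n$ gives $\mathbb P(Q_n^*>cK)\le ce^{-K/c}$ for $1\le K\le n$. Since always $Q_n^*\le n+1$, the moment bound follows. $\square$

For the second lemma, fix a sample of size $n>m$. Label its observations in decreasing order of time, so that $R_i=i$. Let $\Delta_r$ be the change in the statistic when observation $r$ is deleted and the weights are recomputed. Put

$$b_i=\sum_{\mathbf i\ni i}W_{\mathbf i}\,|\varphi(V_{\mathbf i})|,\qquad\|b\|^2=\sum_ib_i^2.$$

**Lemma 6.3.** *For every sample without ties and every kernel,*

$$|\Delta_r|\le c\Big(b_r+\sum_i\frac{b_i}{i\vee r}\Big),\qquad\Big|\sum_r\Delta_r\Big|\le c\sum_i\frac{b_i}i,\qquad\sum_r\Delta_r^2\le c\|b\|^2,\tag{6.8}$$

*and*

$$\|b\|^2\le m\sum_{\mathbf i}W_{\mathbf i}\,\varphi(V_{\mathbf i})^2\sum_{j=1}^mW_{i_j}.\tag{6.9}$$

*Proof.* For $2\le k\le n$, let

$$\lambda_k=\frac n{n-1}\prod_{l>k,\ \delta_l=0}\frac{(l-1)^2}{l(l-2)},\qquad\lambda_k'=\lambda_k\Big(1-\frac{1-\delta_k}k\Big).$$

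The product over all $k<l\le n$ telescopes, which shows that $1\le\lambda_k\le k/(k-1)$.

By (2.1), deleting $r$ multiplies the weight of an uncensored observation $i$ by $\lambda_i$ if $r<i$, by $0$ if $r=i$, and by $\lambda_r'$ if $r>i$. Write this factor as $1+e_{ri}$. Then

$$e_{ii}=-1,\qquad|e_{ri}|\le\frac2{i\vee r}\le1\quad(r\ne i).\tag{6.10}$$

Moreover,

$$\Delta_r=\sum_{\mathbf i}W_{\mathbf i}\,\varphi(V_{\mathbf i})\Big\{\prod_{j=1}^m(1+e_{ri_j})-1\Big\}.$$

The first bound in (6.8) follows. The third follows from the first by Hilbert's inequality, since $1/(i\vee r)\le2/(i+r)$.

Checking the two values of $\delta_r$ gives $\lambda_r'=(r-1)\lambda_r-(r-2)\lambda_{r-1}$ for $r\ge3$. As $(n-1)\lambda_n=n$, summation yields

$$\sum_re_{ri}=0\quad(i\ge2),\qquad\sum_re_{r1}=\lambda_2'-\lambda_2\in[-1,0].\tag{6.11}$$

This cancellation also underlies the jackknife formula of Stute and Wang (1994).

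For $i<i'$, (6.10) gives $\sum_r|e_{ri}e_{ri'}|\le12/i$. For numbers with $|e_j|\le1$, we have

$$\Big|\prod_j(1+e_j)-1-\sum_je_j\Big|\le2^m\sum_{j<j'}|e_je_{j'}|.$$

Together with (6.11), this shows that the sum over $r$ of the braces in $\Delta_r$ is at most $c/\min_ji_j$ in absolute value. The second bound in (6.8) follows.

Finally, $\sum_{\mathbf i\ni i}W_{\mathbf i}\le mW_i$. By the Cauchy–Schwarz inequality, $b_i^2\le mW_i\sum_{\mathbf i\ni i}W_{\mathbf i}\varphi(V_{\mathbf i})^2$. Summing over $i$ gives (6.9). $\square$

### 6.6. Proof of Theorem 2.4

Given $\mathcal E_n$, the $n$th observation is uniformly distributed over the sample. So $S_{n-1}-S_n$ equals $\Delta_r$ for a uniformly chosen $r$. Write

$$S_{n-1}-S_n=\alpha_n+\zeta_n,\qquad\alpha_n=\frac1n\sum_r\Delta_r.$$

Then $\zeta_n$ is $\mathcal E_{n-1}$-measurable and has conditional mean zero given $\mathcal E_n$. By Lemma 6.3,

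$$|\alpha_n|\le\frac{c\|b\|}n,\qquad\mathbb E(\zeta_n^2\mid\mathcal E_n)\le\frac{c\|b\|^2}n,\qquad|\zeta_n|\le c\Big(\max_ib_i+\sum_i\frac{b_i}i\Big).\tag{6.12}$$

To bound $\mathbb E\|b\|^2$, return to the original indices. Suppose that observations $1,\dots,m$ are uncensored, and let $Q'$ be $Q_{n-m}^*$ computed from the others. For a censored $l$ with $Z_l<Z_j$ and $j\le m$, the number of those others at risk at $Z_l$ is at most $R_l-1$. Hence $nW_j\le Q'/\bar G(Z_j)$.

Now $Q'$ is independent of the first $m$ observations. By (6.9), exchangeability and Lemma 6.2,

$$\mathbb E\|b\|^2\le\frac{m^2}n\,\mathbb E(Q')^{m+1}\ \mathbb E\Big[\frac{\varphi^2}{\pi_*}\prod_{j=1}^m\frac{\delta_j}{\bar G(Z_j)}\Big]\le\frac{cM_2(\varphi)}n.$$

Thus $\mathbb E\alpha_n^2\le cM_2/n^3$ and $\mathbb E\zeta_n^2\le cM_2/n^2$.

For $N'>N$, the sums $\sum_{k=n+1}^{N'}\zeta_k$ form a martingale as $n$ decreases from $N'$ to $N$. The inequalities of Minkowski and Doob give

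$$\Big\|\max_{N\le n\le N'}|S_n-S_{N'}|\Big\|_2\le\sum_{k>N}\|\alpha_k\|_2+2\Big(\sum_{k>N}\mathbb E\zeta_k^2\Big)^{1/2}\le c\sqrt{M_2/N}.$$

Let $N'\to\infty$, and use Theorem 2.1 and Fatou's lemma. $\square$

### 6.7. Proof of Theorem 2.5

Below, $N$ runs over large powers of two, and $u=|\varphi|/\pi_*$.

**Part (i).** Apply (2.4) to $\varphi\mathbb 1\{u\le N^{1/p}\}$ and (2.2) to the remainder. For $\varepsilon>0$, this gives

$$\mathbb P\Big(\sup_{n\ge N}|S_n-\theta|>3\varepsilon N^{1/p-1}\Big)\le\frac{cN^{1-2/p}}{\varepsilon^2}\,\theta\big(\pi_*u^2\mathbb 1\{u^p\le N\}\big)+\frac{2N^{1-1/p}}\varepsilon\,\theta\big(\pi_*u\,\mathbb 1\{u^p>N\}\big).$$

The sums over $N$ are geometric. Their total is at most $c(\varepsilon^{-2}+\varepsilon^{-1})\,\theta(\pi_*u^p)$, and $\theta(\pi_*u^p)=M_p(\varphi)$. The Borel–Cantelli lemma gives (i).

**Part (ii).** Each of the three terms in (2.5), taken without its sign, is a nonnegative quadratic form in $\varphi$ bounded by $m^2M_2(\varphi)$. For the first two, use Jensen's inequality. For the third, $\Gamma(s)^2\le\bar F(s)\,\mathbb E[g^2\mathbb 1\{T>s\}]$, so

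$$\int\frac{\Gamma^2\,dG}{\bar H\bar G}\le\mathbb E\Big[g(V)^2\int_0^T\frac{dG}{\bar G^2}\Big]\le\mathbb E\frac{g(V)^2}{\bar G(T)}.$$

Hence $\sigma^2(\varphi_k)\to\sigma^2(\varphi)$.

Lemma 6.1 gives the central limit theorem for each $\varphi_k$. By (2.4), the second moment of $\sqrt n\,(S_n-\theta)(\varphi-\varphi_k)$ is at most $cM_2(\varphi-\varphi_k)$, uniformly in $n$. Letting $k\to\infty$ proves (ii).

**Part (iii).** By Lemma 6.1 and the Hartman–Wintner theorem, (iii) holds for each $\varphi_k$. It therefore suffices to prove, for every kernel with $M_2<\infty$, that

$$\limsup_n\sqrt{n/\log\log n}\ |S_n(\varphi)-\theta(\varphi)|\le c\,M_2(\varphi)^{1/2}\quad\text{a.s.},\tag{6.13}$$

and to apply this to $\varphi-\varphi_k$. We may assume $M_2(\varphi)=1$.

Put $K=c_1\log\log N$ and $\varepsilon_N=\sqrt{K/N}$. Choose $c_1\ge2$ so that the failure probabilities in Lemma 6.2 are summable. For $N\le n\le2N$, let $\Omega_n\in\mathcal E_n$ be the event that (6.6) holds at this $n$ and that $S_n(\varphi^2/\pi_*)\le2$. By Lemma 6.2 and Theorem 2.1, almost surely all these events occur once $N$ is large.

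We shall show that, almost surely for large $N$,

$$\max_{N\le n\le2N}|S_n(\varphi)-S_{2N}(\varphi)|\le c\,\varepsilon_N.\tag{6.14}$$

Since $S_n\to\theta$ and $\varepsilon_N$ decreases geometrically, (6.14) implies (6.13).

Split $\varphi=\varphi^{(1)}+\varphi^{(2)}+\varphi^{(3)}$, where

$$\varphi^{(1)}=\varphi\,\mathbb 1\{\max_jT_j>z_K\},\qquad\varphi^{(2)}=\varphi\,\mathbb 1\{\max_jT_j\le z_K,\ u>1/\varepsilon_N\}.$$

The truncation level for $u$ follows de Acosta (1983).

*Late times.* On $\Omega_n$, the Cauchy–Schwarz inequality and (6.5) give

$$S_n(|\varphi^{(1)}|)^2\le S_n(\varphi^2/\pi_*)\,S_n\big(\pi_*\mathbb 1\{\max_jT_j>z_K\}\big)\le2m\,\bar G(z_K)\sum_{Z_i\ge z_K}W_i\le c\,\varepsilon_N^2.$$

*Large values.* By (2.2),

$$\sum_N\mathbb P\Big(\sup_nS_n(|\varphi^{(2)}|)>\varepsilon_N\Big)\le\theta\Big(\pi_*u\sum_N\varepsilon_N^{-1}\mathbb 1\{\varepsilon_N^{-1}<u\}\Big)\le c\,\theta(\pi_*u^2)<\infty.$$

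So this part is eventually at most $\varepsilon_N$.

*The main part.* Form $b$, $\alpha_n$ and $\zeta_n$ for the kernel $\varphi^{(3)}$, and work on $\Omega_n$. By (6.5), every observation with $Z_i\le z_K$ has $W_i\le c/(N\bar G(Z_i))$. Thus (6.9) gives

$$\|b\|^2\le\frac cN\,S_n(\varphi^2/\pi_*)\le\frac cN.$$

Since $|\varphi^{(3)}|\le\pi_*/\varepsilon_N$, such observations also satisfy

$$b_i\le mW_i\,\bar G(Z_i)/\varepsilon_N\le c/\sqrt{NK}.$$

The observations later than $z_K$ have $b_i=0$, and there are at least $K/2$ of them. Therefore $\sum_ib_i/i\le c\|b\|/\sqrt K\le c/\sqrt{NK}$. By (6.12), on $\Omega_n$,

$$|\alpha_n|\le cN^{-3/2},\qquad\mathbb E(\zeta_n^2\mid\mathcal E_n)\le cN^{-2},\qquad|\zeta_n|\le c/\sqrt{NK}.$$

The $\alpha_n$ of the block contribute at most $cN^{-1/2}$ in total. The variables $\zeta_n\mathbb 1_{\Omega_n}$, for $n=2N,\dots,N+1$, are martingale differences. By Theorem 7.3, the probability that one of their partial sums exceeds $x\varepsilon_N$ in absolute value is at most

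$$2\exp\Big(-\frac{x^2K}{c(1+x)}\Big).$$

For a large constant $x$, this is at most $2e^{-K}$, which is summable over $N$. The Borel–Cantelli lemma completes the proof of (6.14). $\square$

### 6.8. Proofs of Theorem 3.1 and Corollary 3.2

All statements below hold almost surely for large $n$, uniformly in the admissible $(h,k)$. Let $n(t)\ge k$ be the number of sample points in $B_{h,k}(t)$, and put

$$w_i(t)=\mathbb 1\{X_i\in B_{h,k}(t)\}/n(t).$$

By Theorem 7.4, $n\mu(B_{h,k}(t))/n(t)\to1$ uniformly in $t$. The denominator of (3.1) lies between $(1-m/k)^m\prod_jn(t_j)$ and $\prod_jn(t_j)$.

*Step 1.* We show that $\int w_i\,d\mu\le c/n$ for all $i$, by the cone argument of Stone (1977), as in Devroye et al. (1994). Cover $\mathbb R^d$ by finitely many circular cones $\mathcal C$ of angular diameter less than $60^\circ$. The sectors

$$\Sigma(x,s)=\{y:\ y-x\in\mathcal C,\ 0<|y-x|\le s\}$$

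form a VC class. Fix $x=X_i$ and a cone. If $t\ne x$ and $t-x\in\mathcal C$, then every point of $\Sigma(x,|t-x|)$ is strictly closer to $t$ than $x$ is.

Suppose first that $h<h_k(t)$ and $w_i(t)>0$. Then $\Sigma(x,|t-x|)$ contains fewer than $k$ sample points, so its measure is at most $2k/n$ by Theorem 7.4. These sectors are nested, and each contains its own $t$. Hence all such $t$ lie in a set of measure at most $2k/n$. As $w_i\le1/k$, they contribute at most $2/n$.

Suppose next that $h\ge h_k(t)$ and $w_i(t)>0$. Then $t\in\Sigma(x,h)\subset B(t,h)$, so $w_i(t)\le2/(n\mu(\Sigma(x,h)))$. These $t$ also contribute at most $2/n$.

The point $t=x$ contributes at most $\mu(B_{h,k}(x))/n(x)\le2/n$. This proves the claim, and consequently

$$\int|\widehat r_n(\varphi,\mathbf t;h,k)|\,\mu^m(d\mathbf t)\le c\,S_n(|\varphi|).\tag{6.15}$$

*Step 2.* We also have $\int|r(\varphi,\mathbf t)|\,\mu^m(d\mathbf t)\le\theta(|\varphi|)$. By (6.15), linearity and Theorem 2.1, it suffices to treat a family of kernels whose span is dense for the norm $\theta(|\cdot|)$. We take the products $\varphi=f_1(v_1)\cdots f_m(v_m)$ of interior kernels of degree one.

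For such a product, (6.2) and $\max_iw_i\le1/k$ give, uniformly in $\mathbf t$,

$$\widehat r_n(\varphi,\mathbf t;h,k)=\prod_{j=1}^m\sum_{i=1}^nw_i(t_j)\,\widetilde f_j(O_i)+o(1),\qquad\widetilde f_j(O)=\frac{\delta f_j(V)}{\bar G(Z)}.$$

Each $\widetilde f_j$ is bounded, so it is a uniform limit of simple functions. For a fixed measurable set $A$, the sets $\{O\in A,\ X\in B\}$, with $B$ a ball, form a VC class. Theorem 7.4 therefore gives, uniformly in $t$,

$$\sum_iw_i(t)\widetilde f_j(O_i)=\frac1{\mu(B_{h,k}(t))}\int_{B_{h,k}(t)}\mathbb E\big(f_j(V)\mid X=x\big)\,\mu(dx)+o(1).$$

The radius is at most $b_n\vee h_{k_n''}(t)$, which tends to zero at every $t$ in the support of $\mu$. By the Lebesgue–Besicovitch differentiation theorem, the average converges to $\mathbb E(f_j(V)\mid X=t)$ for $\mu$-almost every $t$, uniformly in $(h,k)$. Radius zero occurs only at atoms, where the average is exact. Bounded convergence proves Theorem 3.1.

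For Corollary 3.2, take $k=k_n'=k_n''=\lfloor c_0na_n^D/2\rfloor$. By Theorem 7.4, every ball of radius $h\ge a_n$ centred in the support eventually contains at least $k$ sample points. Then $B_{h,k}(t)=B(t,h)$ on the support, and Theorem 3.1 applies. $\square$

## Appendix

**Theorem 7.1** (Lo and Singh, 1986, Theorem 1, applied to the censoring distribution). *Let the lifetime and the censoring time be independent and nonnegative, with continuous laws, and let $\bar H(\tau)>0$. Put*

$$\eta(O,z)=\frac{(1-\delta)\mathbb 1\{Z\le z\}}{\bar H(Z)}-\int_0^{z\wedge Z}\frac{dG}{\bar H\bar G}.$$

*Then, almost surely,*

$$\sup_{z\le\tau}\Big|\widehat G_n(z)-G(z)-\frac{\bar G(z)}n\sum_{l=1}^n\eta(O_l,z)\Big|=O\big((\log n/n)^{3/4}\big).$$

**Theorem 7.2** (Serfling, 1980, Section 5.3.3). *Let $U_n$ be an ordinary U-statistic of i.i.d. variables $O_i$, with bounded kernel $\chi$. Put $\psi(o)=\sum_j\{\mathbb E(\chi\mid O_j=o)-\mathbb E\chi\}$. Then*

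$$U_n-\mathbb E\chi=\frac1n\sum_{i=1}^n\psi(O_i)+o(n^{-1/2})\quad\text{a.s.}$$

**Theorem 7.3** (Freedman, 1975, Theorem 1.6). *Let $(\mathcal M_j)$ be a martingale starting at zero. Suppose that its increments are bounded by $\beta$ in absolute value, and that their conditional variances sum to at most $v$. Then, for $x>0$,*

$$\mathbb P\big(\max_j|\mathcal M_j|\ge x\big)\le2\exp\Big(-\frac{x^2}{2(v+\beta x)}\Big).$$

**Theorem 7.4** (Vapnik and Červonenkis; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1, with the Borel–Cantelli lemma). *Let $\mathcal A$ be a suitably measurable VC class of sets, and let $P_n$ be the empirical measure of an i.i.d. sample from $P$. There is a constant $c_{\mathcal A}$ such that, almost surely, for all large $n$ and all $A\in\mathcal A$,*

$$|P_n(A)-P(A)|\le c_{\mathcal A}\sqrt{\big(P_n(A)\vee P(A)\big)\frac{\log n}n}.$$
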